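# On the length of deletion cascades in subset repairs of data-graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-graph has exactly one subset repair with respect to a set of positive Reg-GXPath node expressions. The known algorithm removes every node that violates a constraint and then starts over, since the removals may cause new violations. We ask how many rounds this takes, for fixed constraints, in the worst case over data-graphs with $n$ nodes. We prove that the answer is either bounded or $\Omega(\log n)$. If the constraints avoid the Kleene star, or avoid both path intersection and equality comparisons, it is either bounded or $\Theta(n)$. Without these restrictions it can be $\Theta(\log^d n)$ for any integer $d\ge1$, and $\Theta(n^\gamma)$ for any rational $0<\gamma<1$. Finally, for fixed constraints with neither intersection nor equality comparisons, we compute the repair in near-linear expected time.

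## 1 Introduction

Graph databases keep information both in their nodes and in the links between them. Their integrity constraints must therefore combine navigation with tests on data values, as the language Reg-GXPath does (Libkin, Martens, & Vrgoč, 2016). When a database violates its constraints, one remedy is to keep a maximal consistent part of it, called a *subset repair*.

Abriola, Cifuentes, Martínez, Pardal, and Pin (2022) showed that finding such a repair is NP-hard in general, and they isolated a tractable case. If all constraints are node expressions without negation, the repair is unique, and it is reached by deleting the violating nodes in rounds. They bound the number of rounds by the number of nodes. The actual number measures how far an inconsistency can propagate, and how many times the constraints must be evaluated one after another.

Take, for instance, a provenance database whose records are linked by edges labeled $\mathsf{from}$. We may require each record to be a source or to derive from some record:
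$$\mathit{source}^=\vee\langle\mathsf{from}\rangle .$$
A chain of $n$ records whose source is missing then loses one record per round. We may instead require each record to lead back to a source:
$$\langle\mathsf{from}^*.[\mathit{source}^=]\rangle .$$
Now one round always suffices. Can a constraint lie strictly between these two behaviors?

The answer depends on the operators it uses. For a fixed set of positive node expressions, let $\rho(n)$ be the largest number of rounds on data-graphs with at most $n$ nodes. Our contributions are these:

- We prove that $\rho(n)$ is either $O(1)$ or $\Omega(\log n)$.
- We prove that $\rho(n)$ is either $O(1)$ or $\Theta(n)$ if the constraints have no star, or have neither path intersection nor equality comparisons.
- We show that both results are sharp. The star together with either of those two operators yields $\Theta(\log^d n)$ for every integer $d\ge1$. The star together with intersection yields $\Theta(n^\gamma)$ for every rational $0<\gamma<1$.
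- Without intersection and equality comparisons, the deletion algorithm thus takes quadratic time whenever $\rho$ is unbounded. For this fragment we compute the repair in near-linear expected time.

Section 2 fixes the data model and the notion of round. Section 3 proves the four results in the order above. Sections 4 and 5 cover related work and open questions, and the Appendix contains one deferred proof.

## 2 Definitions

Let $\Sigma_e$ be a finite set of edge labels and $\Sigma_n$ an infinite set of data values. A *data-graph* is a directed graph whose edges carry labels from $\Sigma_e$ and whose nodes each carry one value from $\Sigma_n$. Loops are allowed, as are several labels on a pair of nodes. Data-graphs are finite unless we say otherwise. We identify a set of nodes with the subgraph it induces. Distance and connectedness ignore the direction of edges.

The *positive* path expressions and node expressions are
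$$\alpha,\beta::=\epsilon\mid\_\mid a\mid a^-\mid[\varphi]\mid\alpha.\beta\mid\alpha\cup\beta\mid\alpha\cap\beta\mid\alpha^*\mid\alpha^{i,j},$$
$$\varphi,\psi::=\varphi\wedge\psi\mid\varphi\vee\psi\mid\langle\alpha\rangle\mid c^=\mid c^{\neq}\mid\langle\alpha=\beta\rangle\mid\langle\alpha\neq\beta\rangle,$$
where $a\in\Sigma_e$ and $c\in\Sigma_n$.

Path expressions denote binary relations. The expression $\epsilon$ is the identity, $a$ and $a^-$ follow an $a$-edge forwards and backwards, and the *test* $[\varphi]$ is the identity on the nodes satisfying $\varphi$. The operators are composition, union, intersection and reflexive transitive closure. We treat $\_$ (any label) and $\alpha^{i,j}$ (between $i$ and $j$ repetitions) as abbreviations.

A node satisfies $\langle\alpha\rangle$ if $\alpha$ relates it to some node. It satisfies $c^=$ or $c^{\neq}$ according to whether its value is $c$. It satisfies the *equality comparison* $\langle\alpha=\beta\rangle$ if $\alpha$ and $\beta$ relate it to nodes with equal values, and the *inequality comparison* $\langle\alpha\ne\beta\rangle$ if they relate it to nodes with different values.

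**Consistency.** A finite set of node constraints can be replaced by its conjunction, so we work with one positive node expression $\varphi$. The values it mentions are its *constants*. A data-graph is *consistent* if all its nodes satisfy $\varphi$.

**Repairs.** A *subset repair* of $G$ is a maximal consistent subgraph. Put $G_0=G$, and let $G_{t+1}$ consist of the nodes that satisfy $\varphi$ in $G_t$. Abriola et al. (2022) prove that this sequence stabilizes at the unique subset repair.

**Definition (Rounds).** The *lifetime* of a node $v$ is the supremum of the $t$ with $v\in G_t$. The node is *mortal* if its lifetime is finite. The *number of rounds* on $G$ is the least $t$ with $G_{t+1}=G_t$. Its maximum over data-graphs with at most $n$ nodes is $\rho_\varphi(n)$.

Thus $G$ takes more than $k$ rounds exactly when it has a mortal node of lifetime at least $k$. A *homomorphism* is a map on nodes that preserves labeled edges and data values.

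**Lemma 1.** *Homomorphisms, and in particular inclusions, preserve positive expressions and never decrease lifetimes. Path expressions only relate connected nodes, and the expressions that a node satisfies depend only on its connected component.*

*Proof.* The claims on expressions follow by structural induction, as in the monotony and contraction lemmas of Abriola et al. (2022). The claim on lifetimes follows by induction on the round. ∎

A *schedule* on $G$ is a sequence of node sets $G=X_0\supseteq\dots\supseteq X_m$ such that every node of $X_t\setminus X_{t+1}$ violates $\varphi$ in $X_t$. By Lemma 1 we have $G_t\subseteq X_t$, so every node that a schedule deletes is mortal.

We also use a variant of the algorithm in which a set $P$ is *protected* from deletion. Its *survivors* form the largest set $X\supseteq P$ such that every node of $X\setminus P$ satisfies $\varphi$ in $X$.

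## 3 Counting rounds

### 3.1 A logarithmic gap

Our first goal is to generate arbitrarily long cascades from finitely many building blocks. We view a data-graph as a relational structure. Its elements are its nodes and a finite set of values, which includes the values it uses.

A *component* is a data-graph with a root and a list of distinct values, its *registers*. The list begins with the constants and contains the value of the root. To *attach* a component at a node $z$ of another data-graph, we take a *matching list* there: a list of as many distinct values, beginning with the constants, with the value of $z$ in the position of the value of the root. We identify the root with $z$ and the registers with this list. All other nodes and values of the component are made fresh.

We use the composition theorem for monadic second-order logic, MSO (see Makowsky, 2004). For a fixed finite vocabulary and quantifier rank, structures fall into finitely many *types*, according to the sentences they satisfy. If two structures share only named elements, the type of their union is determined by their types.

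Positive expressions are MSO-definable, also when relativized to a node set. Hence so are mortality and survival under protection. We always take the rank large enough for the finitely many properties at hand.

A *piece* is a component whose root satisfies $\varphi$. Among components with a given number $b$ of registers, we call all of them *$0$-deep*. We call one *$(j+1)$-deep* if it results from a piece by attaching a $j$-deep component at every node other than the root. A $(j+1)$-deep component is also $j$-deep.

**Lemma 2.** *There is a number $b$ of registers, depending only on $\varphi$, with the following property. If some data-graph has a mortal node of lifetime at least $k$, then some $k$-deep component has a mortal root.*

*Proof.* The idea is to unfold the data-graph, giving each node a private copy of the graph that supports it. Fresh values could make an inequality comparison true, so the values that must stay equal are passed along in registers. The Appendix gives the full argument. ∎

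**Definition (Kit).** A *kit* is a finite family of pieces, one of them initial. For every non-root node of every piece, it prescribes a member of the family and a matching list. Starting from the initial piece and performing these attachments forever yields a possibly infinite data-graph $T$. The kit is *mortal* if the root of $T$ is mortal in every finite subgraph of $T$ containing it.

The *children* of a node $w$ of $T$ are the non-root nodes of the piece rooted at $w$. We write $T_w$ for $w$ and its descendants, and $T_w^j$ for those at most $j$ generations below $w$. Each $w$ satisfies $\varphi$ in $T_w^1$, and it separates its proper descendants from the rest of $T$.

**Lemma 3.** *If $\rho_\varphi$ is unbounded, then $\varphi$ has a mortal kit.*

*Proof.* Call a type *recurrent* if it has $j$-deep members for every $j$. There are finitely many types, so for some $j_0$ every $j_0$-deep component has a recurrent type. By Lemma 2, the members of some recurrent type $\sigma_0$ have mortal roots.

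For each recurrent type $\sigma$, choose a $(j_0+1)$-deep member and let $P_\sigma$ be its underlying piece. The component attached at a non-root node of $P_\sigma$ has a recurrent type $\tau$. Prescribe $P_\tau$ for that node, with the same matching list. Take $P_{\sigma_0}$ as the initial piece.

Unfold this kit for any number of generations, and finish by attaching components of the prescribed types. By composition, the result has type $\sigma_0$, so its root is mortal. Every finite subgraph of $T$ is contained in such a component. ∎

**Theorem 4.** *For every positive node expression $\varphi$, either $\rho_\varphi(n)=O(1)$ or $\rho_\varphi(n)=\Omega(\log n)$.*

*Proof.* If $\rho_\varphi$ is unbounded, take a mortal kit. Generations $0,\dots,k$ of $T$ contain $2^{O(k)}$ nodes. In this subgraph, generations $0,\dots,k-j$ survive $j$ rounds. So the root has lifetime at least $k$, and it is mortal. ∎

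### 3.2 A linear gap

We would now like to contract each generation to boundedly many nodes. This may make the root immortal, because nodes can receive support from distant parts of $T$. We therefore first prune $T$ wherever such support makes further descendants unnecessary. What remains can be deleted by a wave that affects each node only for a bounded time.

Fix a mortal kit and a finite set $\Psi\ni\varphi$ of positive node expressions that mention only constants of $\varphi$.

**Lemma 5.** *There is $h\ge1$ with the following property. Let $X\subseteq T$ be finite with $T_w^h\subseteq X$, and let $X'$ result from adding finitely many nodes of $T_w$ to $X$. Suppose that neither $u\in X$ nor any node of $P\subseteq X$ is a proper descendant of $w$. Then:*

1. *$u$ satisfies the same members of $\Psi$ in $X$ and in $X'$;*
2. *with $P$ protected, $u$ survives in $X$ if and only if it survives in $X'$.*

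*Proof.* Up to isomorphism there are finitely many sequences of components $T_w^1\subseteq T_w^2\subseteq\cdots$. In each of them some type occurs infinitely often. Choose $h$ beyond the first occurrence of such a type in every sequence. Then $X\cap T_w$ and $X'\cap T_w$ both lie between two components of the same type. The properties in question are MSO-definable and preserved by adding nodes, so composition gives the claim. ∎

Given a schedule $(X_t)$, the *history* of a node records, for each $t$, whether the node belongs to $X_t$ and which members of $\Psi$ it satisfies there.

**Lemma 6.** *There is a constant $N$ such that, for every $k\ge1$, there are a finite $B\subseteq T$, a schedule on $B$, and a partition of $B$ into stages $0,\dots,k$ with these properties:*

1. *the root has lifetime at least $k$ in $B$, and the schedule deletes it;*
2. *the stages of adjacent nodes differ by at most one;*
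3. *the nodes of any one stage have at most $N$ different histories.*

*Proof.* We build finite sets $B_0\subseteq B_1\subseteq\cdots$ and sets of *buds* $Z_i\subseteq B_i$. We maintain that $B_i\cap T_z=\{z\}$ for every $z\in Z_i$, and that every node of $B_i\setminus Z_i$ satisfies $\varphi$ in $B_i$.

Let $B_0=Z_0$ consist of the root. Given $B_i$ and $Z_i$, put
$$C_i=B_i\cup\bigcup_{z\in Z_i}T_z^h .$$
Let $Y_i$ be the set of nodes exactly $h+1$ generations below a bud of $Z_i$. Let $F_i$ be the set of survivors in $C_i\cup\bigcup_{y\in Y_i}T_y^h$ when $C_i$ is protected. Define
$$Z_{i+1}=Y_i\setminus F_i,\qquad B_{i+1}=C_i\cup Y_i\cup\bigcup_{y\in Y_i\cap F_i}(F_i\cap T_y).$$

We check that the invariant is kept. No proper descendant of a new bud is added. For $z\in Z_i$, a node of $T_z^h$ has all its children in $B_{i+1}$. The nodes in the last union satisfy $\varphi$ in $F_i$. They do so in $B_{i+1}$ too, because $F_i\setminus B_{i+1}$ lies below the new buds and is disconnected from the rest of $F_i$.

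Put $B=B_k$, and let the stage of $u$ be the least $j$ with $u\in B_j$. Every node of $B_i$ satisfies $\varphi$ in $B_{i+1}$, so the root has lifetime at least $k$ in $B$. The children in $B$ of a node of stage $j$ have stage $j$ or $j+1$. Every edge lies within a piece, so property 2 follows. Note also that
$$\text{every node of }B\setminus B_j\text{ is a proper descendant of a bud in }Z_j.\tag{$*$}$$

We now define the schedule. By convention, $B_{k+1}=B$ and $Z_{k+1}=C_{-1}=\emptyset$. There are phases $i=k-1,k-2,\dots,-1$, in this order. In each step of phase $i$ we delete all nodes of $B_{i+2}\setminus C_i$ that currently violate $\varphi$, and we continue until there are none. In particular, $C_i$ is intact throughout phase $i$.

We claim that no node of $Z_{i+1}$ remains after phase $i\ge0$. Inductively, $Z_{i+2}$ is gone when the phase starts. By $(*)$, the remaining nodes of $B_{i+2}$ are then disconnected from all other remaining nodes. If $X$ is the set left by the phase, every node of $(X\cap B_{i+2})\setminus C_i$ therefore satisfies $\varphi$ in $X\cap B_{i+2}$. So for large $j$, the nodes of $X\cap Y_i$ survive in $C_i\cup\bigcup_{y\in Y_i}T_y^j$ with $C_i$ protected. Applying Lemma 5(2) at each $y\in Y_i$ in turn gives $X\cap Y_i\subseteq F_i$. This proves the claim.

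Since $Z_1$ is gone in phase $-1$, what this phase leaves of $B_1$ is consistent. The kit is mortal, so the root has been deleted. This completes property 1.

Next we bound the length of a phase. Some constant $M$ bounds $|B_1|$ and all sizes $|T_z\cap B_{i+2}|$ with $z\in Z_i$, since these sets extend at most $3h+2$ generations below their top node. Phase $-1$ thus needs at most $M$ steps.

In a phase $i\ge0$, every deletion occurs in some $T_z$ with $z\in Z_i$ and leaves $T_z^h$ intact. By Lemma 5(1), it affects the members of $\Psi$ only at proper descendants of $z$. The sets $T_z$ therefore evolve independently: once a step deletes nothing in $T_z$, no later step of the phase does. So $M$ steps suffice here too. We pad every phase to exactly $M$ steps.

Finally, consider a node $u$ of stage $j$. Its history does not change during a phase $i\ge j$, by Lemma 5(1) again. It does not change during a phase $i\le j-3$ either, because $u$ is then already deleted or disconnected from $B_{i+2}$. So it can change only in the at most $2M$ steps of phases $j-1$ and $j-2$. This gives property 3. ∎

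**Theorem 7.** *Let $\varphi$ be a positive node expression that*

- *(a) uses neither path intersection nor equality comparisons, or*
- *(b) does not use the Kleene star.*

*Then either $\rho_\varphi(n)=O(1)$ or $\rho_\varphi(n)=\Theta(n)$.*

*Proof.* Suppose $\rho_\varphi$ is unbounded and take a mortal kit. In both cases we restrict the values to a finite pool and contract the graph $B$ of Lemma 6 to $O(k)$ nodes. We only merge nodes with the same value and history. Each $X_t$ is then a union of classes, and we write $\bar X_t$ for its image. We will show that
$$\text{if the class of }u\text{ satisfies }\varphi\text{ in }\bar X_t,\text{ then }u\text{ satisfies }\varphi\text{ in }X_t.\tag{$**$}$$
It follows that $(\bar X_t)$ is a schedule, so the image of the root is mortal. Its lifetime is at least $k$ by Lemma 1. Hence $\rho_\varphi(n)=\Omega(n)$, and $\rho_\varphi(n)\le n$ always holds.

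*Case (a).* Choose a finite pool that contains the constants and is as large as the value set of any piece. Going down from the root, map the values of $T$ into the pool, fixing the constants and injectively on each piece. When a piece is reached its registers are already mapped injectively, and we extend the map by a fixed rule.

The result is again generated by a kit, in which all pool values are treated as constants. Each root of a piece still satisfies $\varphi$ in it. As $\varphi$ has no equality comparisons, identifying non-constant values makes no subexpression newly true. So the new kit is mortal.

On data-graphs with values in the pool, we may replace $\langle\alpha\ne\beta\rangle$ by
$$\bigvee_{d\ne e}\big(\langle\alpha.[d^=]\rangle\wedge\langle\beta.[e^=]\rangle\big),$$
where $d$ and $e$ range over the pool. Every path expression is now a regular expression over labels, inverse labels and tests. For each subexpression $\langle\alpha\rangle$, take a finite automaton for $\alpha$, and let $\alpha_s$ describe the language accepted from its state $s$. Let $\Psi$ consist of the node subexpressions of $\varphi$ and all the $\langle\alpha_s\rangle$. Apply Lemma 6, and merge all nodes with the same value and history. This leaves $O(k)$ nodes.

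We prove $(**)$ for all members of $\Psi$, by induction on their nesting. Only $\langle\alpha_s\rangle$ needs an argument. Follow an accepting run in $\bar X_t$ backwards. We claim that whenever it is in state $s'$ at some class, all members of that class satisfy $\langle\alpha_{s'}\rangle$ in $X_t$. This is clear at the final state. Across a test it follows from the induction hypothesis. An edge of the run comes from an edge between two members of the classes involved. So the claim holds for one member of the earlier class, and hence for all, since they share their history.

*Case (b).* Apply Lemma 6 with $\Psi=\{\varphi\}$. The graph $B$ has bounded degree. In any induced subgraph, the truth of $\varphi$ at a node depends only on a ball of fixed radius and on the equalities among the values in that ball and the constants. We may therefore identify non-constant values, provided they never occur within a suitable fixed distance $D$ of each other in the tree of pieces.

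A bounded pool suffices for this. The pieces containing a given value form a subtree. Treat the values in order of the depth of their topmost piece. An earlier value that comes within distance $D$ of the current one also comes within distance $D$ of its topmost piece. There are boundedly many such values, so a greedy assignment works.

On data-graphs with values in this pool, $\varphi$ is equivalent to a finite union of connected conjunctive queries. These have one free variable, and their atoms are edges and tests $d^=$. Let $s$ bound their number of variables.

Color each node of $B$ by its value, its history and an auxiliary color. Choose the auxiliary colors from a bounded set, so that distinct nodes at distance at most $2s$ differ. Merge two nodes when their colored, centered balls of radius $s$ are isomorphic. By properties 2 and 3 of Lemma 6, each stage meets boundedly many classes, so $O(k)$ nodes remain.

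To prove $(**)$, let $f$ be a match of one of the queries in $\bar X_t$ at the class of $u$. Take a spanning tree of the query, rooted at the free variable. We define a match $g$ in $B$ that sends this variable to $u$. For a variable $x$ at depth $j<s$, we maintain that $g(x)$ has the same ball of radius $s-j$ as the members of $f(x)$.

Consider an edge atom between $x$ and $x'$. Some member of $f(x)$ has the required edge to a member of $f(x')$. Hence $g(x)$ has such an edge to a node $y$ whose ball of radius $s-j-1$ is that of the members of $f(x')$. If the atom is the tree edge to a child $x'$, put $g(x')=y$. For any other atom, $y$ and $g(x')$ have the same color and both lie within distance $s$ of $u$, so they coincide. Colors record values and membership in $X_t$, so $g$ is a match in $X_t$. ∎

### 3.3 Intermediate growth rates

We now show that the restrictions in Theorem 7 cannot be dropped. Given positive node expressions $\chi$ and $\xi$, consider
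$$\varphi=\chi\vee\Big\langle\Big(\bigcup_{a\in\Sigma_e}(a\cup a^-)\Big)^*.[\xi]\Big\rangle .$$
Call a data-graph *clean* if no node satisfies $\xi$. Nothing is ever deleted from a connected component that is not clean. A clean component stays clean under deletions, and on it $\varphi$ agrees with $\chi$. Hence $\rho_\varphi(n)$ is the largest number of rounds for $\chi$ on clean data-graphs with at most $n$ nodes. In the next two theorems, $\Sigma_e$ depends on the desired rate.

**Theorem 8.** *For every integer $d\ge1$ there is a positive node expression without comparisons such that $\rho_\varphi(n)=\Theta(\log^d n)$. There is also one that uses equality comparisons but no intersection.*

*Proof.* Take labels $a_j,b_j$ for $1\le j\le d$. Let $\Gamma_j$ be the union of the labels with index at most $j$, and put
$$\chi=\bigvee_j\big(\langle a_j\rangle\wedge\langle b_j\rangle\big),\qquad \xi=\bigvee_j\big\langle a_j.\Gamma_j^*\cap b_j.\Gamma_j^*\big\rangle .$$

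For the upper bound, take a clean data-graph with $n$ nodes. Let $N_j(v)$ be the number of nodes reachable from $v$ by $\Gamma_j^*$. If $v$ has lifetime at least $t+1$, then for some $j$ it has an $a_j$-successor and a $b_j$-successor of lifetime at least $t$. Their $\Gamma_j^*$-reachable sets are disjoint. So one of them, say $w$, has $N_j(w)\le N_j(v)/2$. Moreover $N_i(w)\le N_i(v)$ for $i>j$. Thus
$$\big(\lfloor\log_2N_d\rfloor,\dots,\lfloor\log_2N_1\rfloor\big)$$
decreases lexicographically from $v$ to $w$. All lifetimes are therefore below $(\log_2n+1)^d$.

For the lower bound, take as nodes the tuples $(w_1,\dots,w_d)$ of binary words of length at most $m$. At each node let $j$ be the least index with $|w_j|<m$, if there is one. Its $a_j$-successor and $b_j$-successor append $0$ and $1$, respectively, to $w_j$, and they reset $w_1,\dots,w_{j-1}$ to the empty word.

Edges of $\Gamma_j$ never shorten $w_j$, so this graph is clean. Each edge increments the vector of lengths, read as a counter in base $m+1$. The graph therefore takes $(m+1)^d$ rounds, and it has fewer than $2^{(m+1)d}$ nodes.

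For the second statement, replace the disjuncts of $\xi$ by $\langle a_j.\Gamma_j^*=b_j.\Gamma_j^*\rangle$. Cleanness still makes the two reachable sets disjoint. In the lower bound, give all nodes different values. ∎

The next proof uses Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986) in the following form. Suppose each coordinate lies in a fraction $\theta$ of the members of a family of coordinate sets. Then every finite set $S$ of tuples has a projection of size at least $|S|^\theta$ onto some member of the family.

**Theorem 9.** *For every rational $0<\gamma<1$ there is a positive node expression without comparisons such that $\rho_\varphi(n)=\Theta(n^\gamma)$.*

*Proof.* Write $\gamma=s/r$. Take a label $a_I$ for each $s$-element set $I\subseteq\{1,\dots,r\}$, and put
$$E_j=\Big(\bigcup_{I\not\ni j}(a_I\cup a_I^-)\Big)^*,\qquad \chi=\bigwedge_I\langle a_I\rangle,\qquad \xi=\big\langle(\_\,.\,\_^*)\cap E_1\cap\dots\cap E_r\big\rangle .$$
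Each $E_j$ is an equivalence relation. The *address* of a node is the tuple of its classes under $E_1,\dots,E_r$. An $a_I$-edge preserves the coordinates of the address outside $I$. A data-graph is clean exactly when no non-empty directed walk joins two nodes with the same address.

For the lower bound, let $p\ge r$ be prime and take $\mathbb F_p^r$ as the node set. Let $A$ be an $s\times r$ Vandermonde matrix over $\mathbb F_p$ with distinct evaluation points, so that any $s$ columns are independent. Number the vectors of $\mathbb F_p^s$ from $0$ to $p^s-1$, and let the *level* of $x$ be the number of $Ax$.

For each $I$, exactly one node of each level agrees with $x$ outside $I$. If $x$ has level $i>0$, draw an $a_I$-edge from $x$ to that node of level $i-1$. Nodes with the same address are equal, and edges decrease the level, so the graph is clean. One level disappears per round, which gives $p^s$ rounds on $p^r$ nodes. Bertrand's postulate yields $\rho_\varphi(n)=\Omega(n^\gamma)$.

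For the upper bound, suppose a clean data-graph with $n$ nodes has a node of lifetime at least $k\ge1$. Let $S_t$ be the set of addresses of the nodes of lifetime at least $k-t$, and assume $2t\le k$. For each $I$, every such node starts a walk of $t$ edges labeled $a_I$ whose nodes have lifetime at least $k-2t$. The addresses along this walk are distinct and agree outside $I$.

So $|S_{2t}|$ is at least $t$ times the size of the projection of $S_t$ onto the complement of $I$. Each coordinate lies in a fraction $1-\gamma$ of these complements, and Shearer's inequality gives
$$|S_{2t}|\ge t\,|S_t|^{1-\gamma}.$$
Put $\kappa=2^{-1/\gamma}$. Starting from $|S_1|\ge1$, induction gives $|S_t|\ge(\kappa t)^{1/\gamma}$ for every power of two $t\le k$. Therefore $n\ge(\kappa k/2)^{1/\gamma}$, and $k=O(n^\gamma)$. ∎

### 3.4 Computing the repair without rounds

Every round inspects all remaining nodes. When $\rho_\varphi$ is linear, the deletion algorithm therefore takes $\Omega(n^2)$ time. In fragment (a), this cost can be avoided. We write $|G|$ for the number of nodes and edges, and assume that values can be compared in constant time.

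We use the decremental reachability structure of Bernstein, Probst, and Wulff-Nilsen (2019). On a digraph of size $m$ with a fixed source, it handles any sequence of arc deletions in total expected time $O(m\log^4m)$. It answers in constant time whether a vertex is still reachable from the source.

**Theorem 10.** *Fix a positive node expression with neither intersection nor equality comparisons. The subset repair of a data-graph $G$ can be computed in expected time $O(|G|\log^5|G|)$.*

*Proof.* Number the values of $G$ in binary, and allow tests on the bits of these numbers. Then $\langle\alpha\ne\beta\rangle$ says that, for some position, one side reaches a value with bit $0$ there and the other reaches a value with bit $1$. Sharing the tests inside $\alpha$ and $\beta$, we obtain $O(\log|G|)$ node subexpressions and no comparisons.

Keep a flag, initially on, for each node and node subexpression. For each $\langle\alpha\rangle$, form the product of $G$ with an automaton for $\alpha$. A transition that reads a test at $v$ is an arc that is present while the flag of that test at $v$ is on. Reverse all arcs, and add a source with an arc to every vertex whose state is final. This digraph has size $O(|G|)$.

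Switch a flag off whenever its defining condition fails under the current flags. For $\langle\alpha\rangle$ at $v$, this means that $v$ paired with the initial state has become unreachable. When the flag of $\varphi$ at $v$ goes off, delete $v$ and all arcs incident with its product vertices.

By Lemma 1, a flag that is true in the repair is never switched off. When the process stops, induction on subexpressions shows that every flag still on at a remaining node is true in the remaining graph. That graph is thus consistent and contains the repair, so it is the repair.

To find the vertices that become unreachable, query the head of each deleted arc and the out-neighbors of each newly unreachable vertex. This takes $O(|G|)$ queries per digraph. The $O(\log|G|)$ reachability structures dominate the running time. ∎

## 4 Related Work

The data model, the positive fragment and the deletion algorithm come from Abriola et al. (2022). Pardal, Cifuentes, Pin, Martinez, and Abriola (2024) rely on the same algorithm for preferred repairs and consistent query answering. Cascading deletion also produces the unique repair of a relational database under inclusion dependencies (Chomicki & Marcinkowski, 2005), and it appears in recent work relating repairs to argumentation (Mahmood, Virtema, Barlag, & Ngonga Ngomo, 2026). These works establish polynomial bounds. We know of no earlier study of the possible growth rates of the cascade.

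The closest line of research concerns *boundedness*: whether a fixed-point iteration stops after a constant number of steps. This is undecidable for Datalog (Gaifman, Mairson, Sagiv, & Vardi, 1993) and decidable for monadic Datalog (Cosmadakis, Gaifman, Kanellakis, & Vardi, 1988). Otto (2006) studies monadic universal formulas, which are dual to existential conditions like our star-free constraints. Blumensath, Otto, and Weyer (2014) treat MSO on trees and on structures of bounded treewidth.

Section 3.1 follows the unfolding and pumping method of that tradition, with an additional argument for data values. Our question is how the number of steps grows with the size of a finite graph once boundedness fails. Related measures are the closure ordinals of the modal $\mu$-calculus (Afshari & Leigh, 2013) and the speed of arc-consistency propagation (Berkholz & Verbitsky, 2018).

Both contractions in Theorem 7 are known techniques. Case (a) uses the filtration of Fischer and Ladner (1979). Case (b) uses the colored blocking principle of Gogacz, Ibáñez-García, and Murlak (2018). The new ingredient is Lemma 6, which makes the number of classes linear. Theorem 10 is an application of decremental reachability, in the spirit of the algorithms of Chatterjee, Dvořák, Henzinger, and Svozil (2019) for Markov decision processes.

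## 5 Conclusions

We have studied how long the deletion algorithm runs under a fixed positive node constraint. Table 1 summarizes the results. Among the fragments obtained by allowing or forbidding the star, intersection and equality comparisons, it identifies exactly those in which unbounded cascades must be linear.

| Fragment | If $\rho_\varphi$ is unbounded | Intermediate rates |
|---|---|---|
| No star | $\Theta(n)$ (Th. 7) | none |
| Star, no intersection, no equality comparisons | $\Theta(n)$ (Th. 7) | none |
| Star and equality comparisons | $\Omega(\log n)$ (Th. 4) | include $\log^d n$ (Th. 8) |
| Star and intersection | $\Omega(\log n)$ (Th. 4) | include $\log^d n$ and $n^\gamma$ (Th. 8, 9) |

*Table 1: Number of rounds for a fixed positive node expression. Here $d\ge1$ is any integer and $0<\gamma<1$ is any rational.*

These bounds concern the deletion algorithm. As Theorem 10 shows, they are not lower bounds for every way of computing the repair.

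Several questions remain open. We have not determined all the rates that occur in the last two rows, and in particular we do not know whether an irrational exponent is possible. We have also not addressed how to compute the rate from $\varphi$. This would be useful because polylogarithmically many rounds give an efficient parallel repair algorithm.

## Appendix

*Proof of Lemma 2.* Let $G$ have a mortal node $v_0$ of lifetime at least $k$, and let $G_0\supseteq G_1\supseteq\cdots$ be its rounds.

Let $\alpha$ range over the sides of the inequality comparisons in $\varphi$. We read the outermost tests of $\alpha$ as unary predicates, so that $\alpha$ can be evaluated on graphs that carry these predicates and no values. Expand each $G_t$ by interpreting the predicates according to their truth in $G_t$. By Lemma 1, for $t\le t'$ the inclusion of $G_{t'}$ in $G_t$ preserves the predicates.

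Say that a value $d$ is *pinned* at a node $z$ of $G$ if there are:

- a side $\alpha$ and a round $t$;
- two graphs $A,A'$ with predicates that share exactly one node $z'$;
- nodes $u\in A$ and $v\in A'$ related by $\alpha$ in $A\cup A'$;
- a map $f:A\cup A'\to G_t$ that preserves edges and predicates and has $f(z')=z$,

such that every node reached from $f(u)$ by $\alpha$ in $G_t$ has value $d$. In particular, $f(v)$ has value $d$.

We claim that boundedly many values are pinned at $z$. Take two such situations, indexed $1$ and $2$, with the same $\alpha$, the same type of $(A',z',v)$, and $t_1\le t_2$. By composition, $\alpha$ relates $u_1$ to $v_2$ in the graph obtained by gluing $A_1$ to $A_2'$. The maps $f_1$ and $f_2$ combine into a map from this graph to $G_{t_1}$ that preserves edges and predicates. Hence $f_2(v_2)$ has value $d_1$, and so $d_1=d_2$. The number of pinned values is therefore at most the number of pairs of a side and a type.

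Choose $b$, depending only on $\varphi$, large enough to accommodate the constants, the value of a node and the values pinned at it. Add $b$ unused values to $G$ for padding. Give each node $z$ a list $\mathrm{Reg}(z)$ of $b$ distinct values that begins with the constants and contains the value of $z$ and all values pinned at $z$.

For $z\in G_j$, we define a component $U_j(z)$ with registers $\mathrm{Reg}(z)$. The component $U_0(z)$ is the single node $z$. To form $U_{j+1}(z)$, take a copy of $G_j$ rooted at $z$, with all values of $G$ among its elements. This is a piece, because $z\in G_{j+1}$. At every other node $w$, attach $U_j(w)$ along $\mathrm{Reg}(w)$.

The component $U=U_k(v_0)$ is $k$-deep. Let $\pi$ send each of its nodes to the original in $G$, and put $X_t=\pi^{-1}(G_t)$. Each piece of $U$ has one copy of every value of $G$. Two pieces joined at a copy of $w$ share their copies of the values in $\mathrm{Reg}(w)$.

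We show by structural induction that $\pi$ preserves every subexpression of $\varphi$ from $X_t$ to $G_t$. Edges are preserved, equal values have equal originals, and each constant has a single copy. Only inequality comparisons need further argument.

Suppose $u$ satisfies $\langle\alpha\ne\beta\rangle$ in $X_t$, with witnesses $v$ and $v'$, but $\pi(u)$ does not satisfy it in $G_t$. By induction, $\alpha$ and $\beta$ relate $\pi(u)$ to $\pi(v)$ and $\pi(v')$, respectively. So all nodes reached from $\pi(u)$ by either side have one and the same value $d$.

Fix a piece containing $u$, and follow the tree of pieces to one containing $v$. Each attachment node $z'$ crossed on the way splits $U$ into two parts that share only the node $z'$, with $u$ in one and $v$ in the other. Since $u$ and $v$ are connected in $X_t$, we have $z'\in X_t$. Restrict the two parts to $X_t$, and interpret the predicates by their truth in $X_t$. By the induction hypothesis, $\pi$ preserves these predicates, so $d$ is pinned at $\pi(z')$.

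The same copy of $d$ is thus shared across every attachment on the way, and $v$ carries the copy that belongs to the fixed piece. The same holds for $v'$. This contradicts the assumption that $v$ and $v'$ have different values.

It follows that $(X_t)$ is a schedule on $U$. It deletes the root, because $v_0$ is mortal in $G$. ∎

## References

Abriola, S., Cifuentes, S., Martínez, M. V., Pardal, N., & Pin, E. (2022). On the complexity of finding set repairs for data-graphs. arXiv preprint. Journal version in *Journal of Artificial Intelligence Research*, 76 (2023).

Afshari, B., & Leigh, G. E. (2013). On closure ordinals for the modal μ-calculus. In *CSL*.

Berkholz, C., & Verbitsky, O. (2018). On the speed of constraint propagation and the time complexity of arc consistency testing. *Journal of Computer and System Sciences*, 91.

Bernstein, A., Probst, M., & Wulff-Nilsen, C. (2019). Decremental strongly-connected components and single-source reachability in near-linear time. In *STOC*.

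Blumensath, A., Otto, M., & Weyer, M. (2014). Decidability results for the boundedness problem. *Logical Methods in Computer Science*, 10(3).

Chatterjee, K., Dvořák, W., Henzinger, M., & Svozil, A. (2019). Near-linear time algorithms for Streett objectives in graphs and MDPs. In *CONCUR*.

Chomicki, J., & Marcinkowski, J. (2005). Minimal-change integrity maintenance using tuple deletions. *Information and Computation*, 197.

Chung, F. R. K., Graham, R. L., Frankl, P., & Shearer, J. B. (1986). Some intersection theorems for ordered sets and graphs. *Journal of Combinatorial Theory, Series A*, 43.

Cosmadakis, S., Gaifman, H., Kanellakis, P., & Vardi, M. (1988). Decidable optimization problems for database logic programs. In *STOC*.

Fischer, M. J., & Ladner, R. E. (1979). Propositional dynamic logic of regular programs. *Journal of Computer and System Sciences*, 18.

Gaifman, H., Mairson, H., Sagiv, Y., & Vardi, M. (1993). Undecidable optimization problems for database logic programs. *Journal of the ACM*, 40.

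Gogacz, T., Ibáñez-García, Y., & Murlak, F. (2018). Finite query answering in expressive description logics with transitive roles. In *KR*.

Libkin, L., Martens, W., & Vrgoč, D. (2016). Querying graphs with data. *Journal of the ACM*, 63.

Mahmood, Y., Virtema, J., Barlag, T., & Ngonga Ngomo, A.-C. (2026). Inconsistent databases and argumentation frameworks with collective attacks. arXiv:2605.03954.

Makowsky, J. A. (2004). Algorithmic uses of the Feferman–Vaught theorem. *Annals of Pure and Applied Logic*, 126.

Otto, M. (2006). The boundedness problem for monadic universal first-order logic. In *LICS*.

Pardal, N., Cifuentes, S., Pin, E., Martinez, M. V., & Abriola, S. (2024). Computational complexity of preferred subset repairs on data-graphs. arXiv:2402.09265.
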